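# Obstructions to Markov Perfect Equilibria in Macroscopic Market Making Games via Unique Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Jin constructed open-loop equilibria for market makers who compete with the best quote of their rivals. This paper asks how far their theory extends to closed-loop play. We take constant coefficients, identical penalties with a positive terminal penalty, and feedback strategies that are locally Lipschitz in the inventories, uniformly in time. With linear intensity, two agents have an explicit Markov perfect equilibrium and always quote the open-loop spread in equilibrium. In contrast, three or more agents with equal initial inventories can sustain arbitrarily wide spreads in a closed-loop Nash equilibrium.

The main result is a lower bound. With four or more agents, for linear and non-linear intensities alike, every strategy profile leaves some agent a gain of at least $c\tau^3$ in some subgame of length $\tau$, for all small $\tau$. Hence this class contains no Markov perfect equilibrium, however short the horizon. The same holds for three agents if the intensity is linear or the profile is symmetric. In the linear case the exponent $3$ is optimal.

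**Contents**

1. Introduction
2. Linear Market Making Game in Feedback Form
3. General Market Making Game: The Lower Bound
4. General Game: Scaling Limit at a Tie
5. General Game: Unique Continuation and Non-existence
6. Appendix: Passage to the Limit

## 1. Introduction

This paper concerns market makers who watch one another's inventories. The macroscopic game of Guo and Jin [10] is a continuous-flow relative of the Avellaneda–Stoikov model [1]. The share of the order flow that an agent captures is a decreasing function $\Lambda$ of the distance between her quote and the best rival quote. Guo and Jin prove that homogeneous agents have a unique Nash equilibrium when $\Lambda$ is linear, and also in several non-linear cases.

Their equilibrium is open-loop: a deviating agent assumes that her rivals quote as planned. The decoupling field nevertheless expresses it as a Lipschitz function of the current inventories, and rivals who run this rule do react to deviations. The natural improvement would be a Lipschitz rule that is an equilibrium, from every time and state, when these reactions are taken into account. Such a rule is a *Markov perfect equilibrium*. We show that with four or more agents this improvement is impossible, already for constant coefficients and any positive terminal penalty.

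To our knowledge, closed-loop play has not been studied in this model. The sequel [11] is open-loop, as is the game of Boyce and Neuman [4], where the benchmark is the average quote. The games in [7, 13] have discrete orders and agents who do not observe their rivals' inventories. In a trading game with smooth interaction, Micheli, Muhle-Karbe and Neuman [14] construct a closed-loop equilibrium and find it close to the open-loop one. The best-quote benchmark behaves differently.

For general differential games, Bressan and Shen [6] showed that the Hamilton–Jacobi system of a feedback equilibrium can fail to be hyperbolic. This causes instability, but does not by itself exclude a solution for given data. Particular one-dimensional games without an admissible or continuous value function appear in [5, 2]. Here we use the failure of hyperbolicity as a source of rigidity, and obtain non-existence for all admissible values of the constant coefficients.

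*Contribution*: All results assume constant coefficients, identical penalties, a positive terminal penalty, and strategies that are locally Lipschitz in the inventories.

- Section 2 treats the linear game. Two agents have an affine Markov perfect equilibrium, and their spread is the same in every closed-loop equilibrium (Theorem 2.3). Three or more agents who start with equal inventories have closed-loop Nash equilibria with arbitrarily large spreads and profits (Theorem 2.5).
- Section 3 states the main result, Theorem 3.2. With four or more agents, every profile admits a deviation worth at least $c\tau^3$ in some subgame of small length $\tau$. The same holds with three agents if the intensity is linear or the profile is symmetric. In the linear case, the rule of Guo and Jin attains this order (Proposition 3.3).
- Sections 4 and 5 prove the lower bound.

The obstruction arises when the two agents with the largest inventory are nearly tied. Whoever holds the best ask also controls the sales of the agent with the smallest inventory. By undercutting further, she keeps that agent's inventory high and so softens the best bid against which she competes. The runner-up has no such motive. The two asks therefore repel each other, although continuous strategies must let them cross.

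The difficulty is that the crossing could be moved away from the tie, and the gradients of Lipschitz payoffs could oscillate around it. We zoom in on the tie at the terminal time. In the direction normal to the tie, the limiting system has no real characteristic speed other than zero. Holmgren's theorem then determines the payoffs on both sides, and the two answers are incompatible.

Two cases remain open: asymmetric profiles of three agents with a non-linear intensity, and strategies that are not Lipschitz up to the terminal time.

*Notation*: The horizon is $T>0$. We write $x^i$ and $z^i$ for the ask and bid gaps of agent $i$, which are $\delta^{i,a}$ and $\delta^{i,b}$ in [10], and set $\delta=(x,z)\in\mathbb R^{2N}$. Her benchmarks are $\bar x^i=\min_{j\ne i}x^j$ and $\bar z^i=\min_{j\ne i}z^j$. Superscripts on vectors label agents, and powers of their entries carry brackets. The standard basis is $(\mathbf e_j)$, and $r^\pm=\max(\pm r,0)$. The constant $C$ may change between lines.

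## 2. Linear Market Making Game in Feedback Form

We first set up the game for both types of intensity in [10].

**Assumption 2.1.** The order flows $a,b>0$ and the penalties $A>0$, $\phi\ge0$ are constants, common to all agents. The intensity is of one of two types.

1. *Linear*: $\Lambda(g)=\zeta-g$ with $\zeta>0$.
2. *Non-linear* ([9, 10]): $\Lambda$ is positive and $C^2$, with $\Lambda'<0$ and $\Lambda(\infty)=0$. The ratio $\Lambda\Lambda''/(\Lambda')^2$ is bounded below and is at most $1$.

The unit slope in the linear case is no restriction, since multiplying quotes and penalties by $\gamma$ turns $\zeta-\gamma g$ into $\zeta-g$. Quotes are unconstrained. The inventory drift and revenue rate of agent $i$ are
$$
f^i(\delta)=b\Lambda(z^i-\bar z^i)-a\Lambda(x^i-\bar x^i),\qquad r^i(\delta)=ax^i\Lambda(x^i-\bar x^i)+bz^i\Lambda(z^i-\bar z^i).
$$

**Definition 2.2.** A *feedback strategy* is a Borel map $\alpha^i:[0,T]\times\mathbb R^N\to\mathbb R^2$ that is bounded and Lipschitz in $q$ on every ball, uniformly in $t$. For a profile $\alpha$, let $\dot Q_s=f(\alpha(s,Q_s))$ with $Q_t=q$, and set
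$$
V^i(t,q;\alpha)=\int_t^T\big[r^i(\alpha(s,Q_s))-\phi(Q^i_s)^2\big]ds-A(Q^i_T)^2 .
$$
An exploding trajectory has payoff $-\infty$. The *regret* of $\alpha$ is
$$
\mathcal R(t,q)=\max_i\ \sup_\beta\big[V^i(t,q;\beta,\alpha^{-i})-V^i(t,q;\alpha)\big],
$$
where $\beta$ ranges over feedback strategies. We set $\mathcal R=\infty$ if the trajectory of $\alpha$ explodes. The profile is a *closed-loop Nash equilibrium from $q_0$* if $\mathcal R(0,q_0)=0$, and a *Markov perfect equilibrium* if $\mathcal R\equiv0$.

The intensity is linear for the rest of this section. Put $\iota=\zeta(a-b)$. If all agents hold the inventory $p$ at time $t$, the open-loop equilibrium [10, Theorem 2.7] has ask $\zeta+Y$ and bid $\zeta-Y$, where
$$
Y(t,p)=-2[A+\phi(T-t)]\,p+\iota\,[2A(T-t)+\phi(T-t)^2].
$$
The spread is $2\zeta$. The second term of $Y$ is what [10] calls the ex ante price impact.

**Theorem 2.3.** *Let $N=2$ and let $\Lambda$ be linear.*

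*(1) Along every closed-loop Nash equilibrium, $x^i+z^i=2\zeta$ for $i=1,2$ and almost all $t$.*

*(2) Put $p=(q^1+q^2)/2$ and $d=(q^1-q^2)/2$. Let $K$ solve $\dot K=\frac89(a+b)K^2-2\phi$ with $K(T)=2A$, and let $m=Y(t,p)+\frac\iota3\int_t^TK(s)\,ds$. Then*
$$
x^1=\zeta+m-\tfrac13Kd,\qquad x^2=\zeta+m+\tfrac13Kd,\qquad z^i=2\zeta-x^i
$$
*is a Markov perfect equilibrium.*

*Proof.* (1) Let agent $i$ add $(\chi(t)/a,\chi(t)/b)$ to her strategy, with $\chi$ bounded. This changes neither $f^1$ nor $f^2$, so the trajectory and the quotes of her rival $j$ stay the same. With $\Sigma^i=x^i+z^i$, her payoff changes by
$$
\int_0^T\big[\chi\,(2\zeta+\Sigma^j-2\Sigma^i)-(1/a+1/b)\chi^2\big]dt .
$$
Hence $2\Sigma^i=2\zeta+\Sigma^j$ almost everywhere for both agents, which gives the claim.

(2) The function $K$ exists on $[0,T]$ and takes values in $(0,2A+2\phi T]$. Whatever the quotes, $\dot p=-\iota$ and $\dot d=a(x^1-x^2)-b(z^1-z^2)$. Consider $V=V_0(t,p)+md-Kd^2/2$, and fix the strategy of agent 2. The function $r^1+\dot d\,\partial_dV$ is concave in $(x^1,z^1)$. It is maximal at the stated quotes, with value
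$$
\mathcal H=(a+b)\zeta^2+\iota\big(m+\tfrac13Kd\big)+\tfrac49(a+b)K^2d^2 .
$$
We check that $(\partial_t-\iota\partial_p)V+\mathcal H=\phi(p+d)^2$ and $V(T)=-A(p+d)^2$. The terms in $d^2$ agree by the equation for $K$. The terms in $d$ agree because $(\partial_t-\iota\partial_p)m=2\phi p-\iota K/3$ and $m(T)=-2Ap$. The remaining terms form a linear transport equation, which defines $V_0$. Integrating along any trajectory shows that agent 1 earns at most $V$, with equality for the stated strategy. Agent 2 is symmetric. ∎

**Remark 2.4.** Feedback adds $\frac\iota3\int_t^TK$ to the ex ante impact. If $a\ne b$, this is an increase of one third in the limit $t\to T$.

Part (1) holds because a price cut on both sides leaves no trace in the inventories. With a third agent, the quotes can be arranged so that every profitable cut leaves a trace. That collusion rests on detecting secret price cuts is Stigler's idea [15], and threats off the equilibrium path are classical in differential games [3] and dealer markets [8]. The point below is that the best-quote benchmark supplies the monitoring, and that a Lipschitz threat suffices.

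**Theorem 2.5.** *Let $N\ge3$, let $\Lambda$ be linear, and let all agents start with the inventory $p_0$. Let $M\ge0$ be Lipschitz on $[0,T]$, with $M(t_1)=M(T)=0$ and $\int_0^{t_1}M=\int_{t_1}^TM$ for some $t_1\in(0,T)$. For every small $\varepsilon>0$ there is a closed-loop Nash equilibrium along which every ask gap and every bid gap exceeds its open-loop value by $M(t)+O(\varepsilon)$. Every payoff exceeds its open-loop value by $(a+b)\zeta\int_0^TM+O(\varepsilon)$.*

Any non-negative Lipschitz function on $[0,T']$ with $T'<T$ extends to such an $M$. Equilibrium spreads and profits are therefore unbounded.

*Proof.* Let $p_t=p_0-\iota t$ and $Y_t=Y(t,p_t)$, so that $\dot Y=2\phi p$ and $Y_T=-2Ap_T$. After an integration by parts, the payoff of agent $i$ is a constant plus
$$
\int_0^T\big[a(x^i-Y)\Lambda(x^i-\bar x^i)+b(z^i+Y)\Lambda(z^i-\bar z^i)-\phi(Q^i-p)^2\big]dt-A(Q_T^i-p_T)^2. \tag{1}
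$$

*The profile.* On $[0,t_1]$, agent 1 leads the ask and agent 2 leads the bid. On $[t_1,T]$ they exchange roles. With $\eta=\varepsilon M$, define
$$
x_*^j=\zeta+Y+M-\tfrac\eta a\mathbf 1_{\{j\text{ leads the ask}\}},\qquad z_*^j=\zeta-Y+M-\tfrac\eta b\mathbf 1_{\{j\text{ leads the bid}\}} .
$$
The ask leader sells at rate $a\zeta+\eta$ and the others at rate $a\zeta-\eta$. The bid side is similar. The resulting inventories satisfy $|q_*^j-p|\le C\varepsilon$, and $q^j_*(T)=p_T$ by the condition on the integrals. Set
$$
\alpha^j=(x^j_*-P,\ z^j_*-P),\qquad P(t,q)=\min\{L_1|q-q_*(t)|,\ M(t)+\varepsilon\},
$$
with $L_1\ge1$ to be chosen. A common shift of the quotes does not affect $f$, so this profile generates $q_*$. The stated payoffs follow from (1).

*The gain from a deviation.* Write the quotes of a deviating agent $i$ along the new trajectory as $\alpha^i+(u/a,w/b)$, and let $e=Q-q_*$. The ask term in (1) changes by
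$$
-P(a\zeta\pm\eta)-(\varrho_aM-P)u-u^2/a .
$$
Here $\varrho_a=1-2\varepsilon/a$ if she leads the ask, and $\varrho_a=1+\varepsilon/a$ otherwise. The bid term is analogous. For small $\varepsilon$ we have $\varrho_a,\varrho_b\in(0,2]$.

Put $M_0=(M-P)^+$. The number $\varrho_aM-P-\varrho_aM_0$ is both $O(\varepsilon)$ and $O(P)$, so its square is at most $C\varepsilon P$. The running penalty term increases by at most $C\varepsilon\min(|e|,\varepsilon)\le C\varepsilon P$, and the terminal term cannot increase. By Young's inequality, the gain is at most
$$
\int_0^T\big[S-((a+b)\zeta-C\varepsilon)P\big]dt,\qquad S=-M_0(\varrho_au+\varrho_bw)-\frac{u^2}{2a}-\frac{w^2}{2b}, \tag{2}
$$
where $C$ does not depend on $\varepsilon$ or $L_1$.

*The trace of a deviation.* We work on $[0,t_1]$; on $[t_1,T]$ the labels 1 and 2 are exchanged. Put $C_0=3+5(a+b)/\varepsilon$ and
$$
E=\begin{cases}C_0(e^3-e^2)+\varrho_ae^2,&i=1,\\ C_0(e^1-e^3)-\varrho_be^1,&i=2,\\ C_0(e^1-e^2),&i\ge3.\end{cases}
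$$
Take $L_1=(2C_0+1)L_0$ with $L_0\ge1$, and let $M_1=(M-L_0|E|)^+$. Then $M_0\le M_1\le M$ and $M_1-M_0\le P$. Moreover,
$$
3M_1u^--\frac{u^2}{2a}\le C_0M_1\min(u^-,\eta). \tag{3}
$$
This is clear if $u^-\le\eta$. Otherwise the left side is at most $\frac92aM_1M=\frac{9a}{2\varepsilon}M_1\eta$. The same inequality holds for $w$ and $b$.

We claim that $S\le M_1\dot E+\eta P$. If $i\ge3$, then
$$
\dot e^1=u^--(w^--\eta)^+,\qquad \dot e^2=(u^--\eta)^+-w^- .
$$
Thus $\dot E=C_0[\min(u^-,\eta)+\min(w^-,\eta)]$, and (3) gives the claim. If $i=2$, then $\varrho_b\le1$ and
$$
\dot e^1=u^-+\min(w,\eta),\qquad \dot e^1-\dot e^3=\min(u^-,\eta).
$$
Consequently,
$$
-\varrho_bM_0w\le-\varrho_bM_1\min(w,\eta)+\eta P\le-\varrho_bM_1\dot e^1+M_1u^-+\eta P .
$$
Adding $-\varrho_aM_0u\le2M_1u^-$ and using (3) gives the claim. The case $i=1$ follows by exchanging asks with bids, $1$ with $2$, and $e$ with $-e$.

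*Conclusion.* Let $\Theta(M,E)=\int_0^E(M-L_0|r|)^+dr$. Then $\partial_E\Theta=M_1$ and $|\partial_M\Theta|=\min(|E|,M/L_0)\le P/L_0$. Along the trajectory, $\Theta$ vanishes at times $0$, $t_1$ and $T$. Hence
$$
\int M_1\dot E\,dt\le\frac{\|\dot M\|_\infty}{L_0}\int P\,dt
$$
on each of the two intervals. For $\varepsilon$ small and $L_0$ large, (2) is non-positive. ∎

The next section shows that neither this profile nor any other can be an equilibrium in every subgame.

## 3. General Market Making Game: The Lower Bound

From now on, $\Lambda$ is of either type. Absorbing the terminal penalty into the running payoff gives
$$
U^i(t,q):=V^i(t,q;\alpha)+A(q^i)^2=\int_t^T\Pi^i(Q_s,\alpha(s,Q_s))\,ds, \tag{4}
$$
where $\Pi^i(q,\delta)=r^i(\delta)-2Aq^if^i(\delta)-\phi(q^i)^2$. Let $h=-\Lambda/\Lambda'$. For both types of intensity, $h$ is $C^1$, and $h'$ is bounded and non-positive. We have
$$
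\begin{aligned}
\partial_{x^i}\Pi^i&=a\Lambda'(x^i-\bar x^i)\,\big[x^i-h(x^i-\bar x^i)+2Aq^i\big],\\
\partial_{z^i}\Pi^i&=b\Lambda'(z^i-\bar z^i)\,\big[z^i-h(z^i-\bar z^i)-2Aq^i\big].
\end{aligned}\tag{5}
$$
The following lemma is an untruncated form of facts from [10, Sections 3 and 5]. We include a short proof.

**Lemma 3.1.** *For $y\in\mathbb R^N$, the system $x^i-h(x^i-\bar x^i)=y^i$ has a unique solution $x=\psi(y)$. The map $\psi$ is $1$-Lipschitz in the maximum norm, and $x^i-x^j$ has the sign of $y^i-y^j$.*

*Proof.* The $i$-th equation defines $x^i$ as a function of $\bar x^i$ with slope $|h'|/(1+|h'|)$. This gives a contraction in the maximum norm.

Take two solutions $x,x'$, and let $i$ maximize $x^i-x'^i$. Then $x^i-\bar x^i\ge x'^i-\bar x'^i$, so $x^i-x'^i\le y^i-y'^i$. Finally, $x^i\ge x^j$ implies $\bar x^i\le\bar x^j$, and hence $y^i-y^j\ge x^i-x^j$. ∎

By (5), the one-shot game with payoffs $\Pi^i(q,\cdot)$ has the unique equilibrium $\delta^\circ(q)=(\psi(-2Aq),\psi(2Aq))$. We now state the main result.

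**Theorem 3.2.** *Let Assumption 2.1 hold, let $\alpha$ be a feedback profile, and let $\mathbb B$ be the open ball of radius $\rho>0$ about the origin. Suppose that one of the following holds:*

*(i) $N\ge4$;*

*(ii) $N=3$, the intensity is linear, and $\rho\ge3\zeta/(2A)$;*

*(iii) $N=3$, and agents 1 and 2 post the same ask whenever $q^1=q^2$.*

*Then*
$$
\liminf_{\tau\downarrow0}\ \tau^{-3}\sup_{q\in\mathbb B}\mathcal R(T-\tau,q)>0 .
$$
*In particular, $\alpha$ is not a Markov perfect equilibrium.*

Case (iii) covers every symmetric profile. It also covers every profile with the ordering property of [10], namely that $q^i\ge q^j$ implies $x^i\le x^j$. Before the proof, we show that the exponent is optimal in the linear case.

**Proposition 3.3.** *Let $\Lambda$ be linear, and let $\alpha(t,q)$ be the time-$t$ quotes of the open-loop equilibrium started from $(t,q)$. Then $\sup_{\mathbb B}\mathcal R(T-\tau,\cdot)=O(\tau^3)$ as $\tau\downarrow0$.*

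*Proof.* The construction in [10, Lemma 2.6 and Theorem 2.7] is affine in $q$, with bounded coefficients, on each closed cone where the inventories have a fixed order. Thus $\alpha$ is globally Lipschitz in $q$. By [10, Theorem 2.4], $\alpha(t,q)=(\psi(y),\psi(-y))$ with $y=-2AQ_T-2\phi\int_t^TQ_s\,ds$. Therefore
$$
|\alpha(t,q)-\delta^\circ(q)|\le C(T-t)(1+|q|).
$$

Start from $(T-\tau,q)$ with $q\in\mathbb B$. Let agent $i$ quote $\alpha^i(s,Q'_s)+\chi_s$ along a new trajectory $Q'$. Gronwall's lemma gives $\Delta:=\sup|Q'-Q|\le C\sqrt\tau\,\|\chi\|_{L^2}$.

The function $\Pi^i$ is a strictly concave quadratic in her own quotes, and its gradient in these quotes at $(Q'_s,\alpha(s,Q'_s))$ is $O(\tau(1+\Delta))$. Replacing $Q$ by $Q'$ in (4) changes the integral by $O(\tau\Delta(1+\Delta))$. Her gain is therefore at most
$$
C\tau^{3/2}\|\chi\|_{L^2}-\big(\min(a,b)-C\tau^2\big)\|\chi\|_{L^2}^2,
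$$
which is at most $C\tau^3$ for small $\tau$. ∎

## 4. General Game: Scaling Limit at a Tie

Suppose that Theorem 3.2 fails, so that
$$
\sup_{\mathbb B}\mathcal R(T-\epsilon,\cdot)=o(\epsilon^3)\quad\text{along a sequence }\epsilon\downarrow0. \tag{6}
$$
Fix $\hat q\in\mathbb B$ with $\hat q^1=\hat q^2>\hat q^3>\dots>\hat q^N$. Put $\hat\delta=\delta^\circ(\hat q)$ and $\hat f=f(\hat\delta)$. By Lemma 3.1,
$$
\hat x^1=\hat x^2<\hat x^3<\dots<\hat x^N,\qquad \hat z^N<\dots<\hat z^3<\hat z^2=\hat z^1 .
$$
We use the coordinates $t=T-\epsilon\tau$, $q=\hat q+\epsilon\xi$ and $\delta=\hat\delta+\epsilon(X,Z)$, and write $s=\xi^1-\xi^2$. For bounded $(X,Z)$ and small $\epsilon$, the benchmarks move by $\epsilon\tilde X^i$ and $\epsilon\tilde Z^i$, where
$$
\begin{gathered}
\tilde X^1=X^2,\qquad \tilde X^2=X^1,\qquad \tilde X^j=\min(X^1,X^2)\quad(j\ge3),\\
\tilde Z^j=Z^N\quad(j<N),\qquad \tilde Z^N=\begin{cases}Z^{N-1},&N\ge4,\\ \min(Z^1,Z^2),&N=3.\end{cases}
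\end{gathered}
$$

Let $v_i,\lambda_i,k_i$ be the values of $a\Lambda,\,-a\Lambda',\,-h'$ at $\hat x^i-\min_{j\ne i}\hat x^j$. Let $w_i,\mu_i,l_i$ be the values of $b\Lambda,\,-b\Lambda',\,-h'$ at $\hat z^i-\min_{j\ne i}\hat z^j$. Put $c_i=-2A\hat f^i-2\phi\hat q^i$. Note that $\lambda_i,\mu_i>0$ and $k_i,l_i\ge0$.

These constants coincide for agents 1 and 2, for whom we drop the index. We have $v=a\Lambda(0)>0$. We always choose $\hat q$ so that $w>0$, which is automatic for $\hat q$ near the origin.

Let $L$ be a Lipschitz constant of $\alpha$ on the ball of radius $\rho+1$. It does not depend on $\hat q$. Let $\mathcal L$ be the space of $L$-Lipschitz maps $u=(X,Z):\mathbb R^N\to\mathbb R^{2N}$, with locally uniform convergence. Since strategies are only measurable in time, the rescaled quotes converge to a measure on $[0,1]\times\mathcal L$.

**Proposition 4.1.** *Under (6), there are a continuous map $W:[0,1]\times\mathbb R^N\to\mathbb R^N$ and a probability measure $\nu=d\tau\,\nu_\tau(du)$ on $[0,1]\times\mathcal L$ with the following properties.*

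*(a) $W(0,\cdot)=0$, and $W(\tau,\cdot)$ is $C\tau$-Lipschitz.*

*(b) In the sense of distributions,*
$$
\partial_\tau W^i=\hat f\cdot\nabla W^i+c_i\xi^i+\int\big(v_i\tilde X^i+w_i\tilde Z^i\big)\,d\nu_\tau .
$$

*(c) For $\nu$-almost every $(\tau,u)$ and almost every $\xi$, the point $u(\xi)$ is a Nash equilibrium of the one-shot game with payoffs*
$$
\begin{aligned}
\Phi^i={}&\lambda_i\Big[(k_i\tilde X^i-2A\xi^i)X^i-\tfrac{1+k_i}2(X^i)^2\Big]+\mu_i\Big[(l_i\tilde Z^i+2A\xi^i)Z^i-\tfrac{1+l_i}2(Z^i)^2\Big]\\
&+\sum_j\big[\lambda_j(X^j-\tilde X^j)-\mu_j(Z^j-\tilde Z^j)\big]\,\partial_jW^i(\tau,\xi).
\end{aligned}
$$

*(d) In case (iii), $X^1=X^2$ on $\{s=0\}$ for $\nu$-almost every $(\tau,u)$.*

The proof is given in the appendix. Below, statements about $u$ hold for $\nu$-almost every $(\tau,u)$, and those involving $\nabla W$ hold for almost every $\xi$.

The first-order conditions in (c) read
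$$
\begin{aligned}
X^i+k_i(X^i-\tilde X^i)&=-2A\xi^i+\partial_iW^i-\lambda_i^{-1}\sum_{j\ne i}\theta_{ij}\lambda_j\,\partial_jW^i,\\
Z^i+l_i(Z^i-\tilde Z^i)&=2A\xi^i-\partial_iW^i+\mu_i^{-1}\sum_{j\ne i}\theta'_{ij}\mu_j\,\partial_jW^i .
\end{aligned}\tag{7}
$$
Here $\theta_{ij}=\partial\tilde X^j/\partial X^i$ and $\theta'_{ij}=\partial\tilde Z^j/\partial Z^i$ where these derivatives exist. At a kink, (7) holds with some values in $[0,1]$, because zero lies between the one-sided derivatives at a maximum. Subtracting the equations of agents 1 and 2 and using (a), we find
$$
(1+2k)(X^2-X^1)=2As+O(\tau),\qquad (1+l)(Z^1-Z^2)=2As+O(\tau). \tag{8}
$$
For three agents we also need a consequence of global optimality.

**Lemma 4.2.** *If $N=3$, then for $i=1,2$,*
$$
-C|Z^1-Z^2|\le\partial_3W^i\le C|X^1-X^2| .
$$
*In the linear case one can take $C=8$.*

*Proof.* Add the inequalities which say that the deviations $X^i+r$ and $X^i-r$ do not increase $\Phi^i$. For every $r>0$, this gives
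$$
\lambda_3\,\partial_3W^i\,\big(r-|X^1-X^2|\big)^+\le\lambda(1+k)r^2 .
$$
Letting $r\downarrow2|X^1-X^2|$ yields the upper bound with constant $4(1+k)\lambda/\lambda_3$. The bid side yields the lower bound with constant $4(1+l)\mu/\mu_3$. ∎

## 5. General Game: Unique Continuation and Non-existence

Call $(X,Z)$ *sorted* if $X^1<X^2$ and, when $N=3$, also $Z^2<Z^1$. For sorted quotes, (7) is a fixed linear system with a strictly diagonally dominant matrix. Its solution is a linear function of $(\xi,\nabla W)$. In a region where the quotes are sorted, (b) therefore becomes
$$
\partial_\tau W=\sum_jD_j\,\partial_jW+H\xi, \tag{9}
$$
with constant $N\times N$ matrices $D_j$ and $H$. This system has the polynomial solution
$$
W_+=\tau H\xi+\frac{\tau^2}2\sum_jD_jH\mathbf e_j .
$$
Let $u_+=(X_+,Z_+)$ solve the sorted form of (7) with $\nabla W=\tau H$. The differences $X_+^2-X^1_+$ and $Z^1_+-Z^2_+$ are linear in $(s,\tau)$ and strictly increasing in $s$. Let $\sigma_0\ge0$ be the least number such that $u_+$ is sorted on $\{s>\sigma_0\tau\}$.

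We shall prove that $W=W_+$ on this whole region. The first step is to compute the characteristic speeds normal to the tie.

**Lemma 5.1.** *Zero is the only real eigenvalue of $D_1-D_2$ if $N\ge4$. The same holds if $N=3$, the intensity is linear, and $w$ is small enough.*

*Proof.* To compute $(D_1-D_2)\mathbf p$, substitute $\xi=0$ and $\nabla W^i=p_i(\mathbf e_1-\mathbf e_2)$ in (7) and (b). The transport term vanishes because $\hat f^1=\hat f^2$. The right sides of (7) vanish for $i\ge3$; for the bid of agent $N$ this uses $\mu_1=\mu_2$. Hence columns $3,\dots,N$ of $D_1-D_2$ are zero.

The asks of agents 1 and 2 satisfy
$$
(1+k)X^1-kX^2=2p_1,\qquad (1+k)X^2-kX^1=-2p_2 .
$$
If $N\ge4$, the bids of agents $N-1$ and $N$ solve a closed homogeneous system, so $Z^N=0$. The upper left block of $D_1-D_2$ is then
$$
\frac{2v}{1+2k}\begin{pmatrix}k&-(1+k)\\1+k&-k\end{pmatrix}.
$$
Its trace is zero and its determinant is $4v^2/(1+2k)>0$, so its eigenvalues are not real. In the linear case with $N=3$, one finds $Z^3=p_2/3$. The block changes by $O(w)$, while $v=a\zeta$ and $k=1$ are fixed. ∎

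We use the following form of Holmgren's uniqueness theorem.

**Theorem 5.2** ([12, Theorem 8.6.8])**.** *Let $\Omega_1\subset\Omega_2$ be open convex sets, and let $\mathcal P$ be a differential operator with constant coefficients. Suppose that every characteristic hyperplane of $\mathcal P$ that meets $\Omega_2$ also meets $\Omega_1$. Then every distribution $F$ with $\mathcal PF=0$ in $\Omega_2$ and $F=0$ in $\Omega_1$ vanishes in $\Omega_2$.*

**Lemma 5.3.** *Suppose that zero is the only real eigenvalue of $D_1-D_2$. Then $W=W_+$ and $u=u_+$ on $\{s\ge\sigma_0\tau\}$. The same holds on $\{s\le-\sigma_0\tau\}$ with the labels 1 and 2 exchanged.*

*Proof.* Let $\sigma$ be the infimum of all $\sigma'\ge\sigma_0$ such that, for $\nu$-almost every $(\tau,u)$, the point $u(\xi)$ is sorted whenever $s>\sigma'\tau$. By (8) and the continuity of $u$, the number $\sigma$ is finite. A countable union of null sets is null, so the infimum is attained. Set
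$$
\Omega_1=\{\tau<0,\ s>0\},\qquad \Omega_2=\{\tau<1,\ s>\sigma\tau^+\}.
$$
Both sets are open and convex.

Extend $W-W_+$ by zero to $\tau<0$. The extension is continuous, so it solves (9) with $H=0$ in $\Omega_2$, in the sense of distributions. Multiplying by the adjugate operator shows that each component is annihilated by
$$
\mathcal P=\det\Big(I\partial_\tau-\sum_jD_j\partial_j\Big).
$$

Take a characteristic hyperplane $\{\omega\tau+\eta\cdot\xi=\text{const}\}$ that meets $\Omega_2$. If $\eta$ is not a multiple of $\mathbf e_1-\mathbf e_2$, the hyperplane contains points with any prescribed values of $\tau$ and $s$, so it meets $\Omega_1$. If $\eta=r(\mathbf e_1-\mathbf e_2)$, then $\det(\omega I-r(D_1-D_2))=0$, which forces $\omega=0$. The hyperplane is then $\{s=s_0\}$ with $s_0>0$, and again it meets $\Omega_1$.

Theorem 5.2 gives $W=W_+$ on $\{s>\sigma\tau\}$. By (7) and continuity, $W=W_+$ and $u=u_+$ on $\{s\ge\sigma\tau\}$.

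Suppose that $\sigma>\sigma_0$. On $\{s=\sigma\tau\}$, the inequalities that define sortedness then hold with a margin proportional to $\tau$. Since every $u\in\mathcal L$ is $L$-Lipschitz, they persist on $\{s>\sigma'\tau\}$ for some $\sigma'\in(\sigma_0,\sigma)$. This contradicts the choice of $\sigma$, so $\sigma=\sigma_0$.

The last assertion follows because (a)–(c) are invariant under exchanging the labels 1 and 2. ∎

We can now prove the main result.

*Proof of Theorem 3.2.* Assume (6). We derive a contradiction in each case.

*Case (i).* Choose $\hat q$ near the origin. The first two entries of $H\xi$ are
$$
c\xi^1+vX^2+wZ^N\qquad\text{and}\qquad c\xi^2+vX^1+wZ^N, \tag{10}
$$
where $(X,Z)$ solves the sorted form of (7) with $\nabla W=0$. In this solution, $(X^1,X^2)$ depends only on $(\xi^1,\xi^2)$, and does so symmetrically. Moreover,
$$
Z^N=2A\,\frac{(1+l_{N-1})\,\xi^N+l_N\,\xi^{N-1}}{1+l_{N-1}+l_N}.
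$$
Since $N-1\ge3$, we obtain $H_{11}=H_{22}$ and $H_{12}=H_{21}$. We also have $H_{1j}\ge0$ for $j\ge3$, and $H_{1N}>0$. Subtracting the ask equations of agents 1 and 2 in (7) now gives
$$
(1+2k)(X^2_+-X^1_+)=2As+\kappa\tau,\qquad \kappa=\lambda^{-1}\sum_{j\ge3}\lambda_jH_{1j}>0 .
$$
Thus $\sigma_0=0$. By Lemmas 5.1 and 5.3, $X^2>X^1$ on $\{s=0\}$ for $\tau>0$. With the labels exchanged, the same lemmas give $X^1>X^2$ there. This is a contradiction.

*Case (ii).* Take $\hat q=(0,0,-R)$ with $0<R<3\zeta/(2A)$. Then $k_i=l_i=1$, $\lambda_i=a$, $\mu_i=b$ and $v=a\zeta$. The constant $w=b(\zeta-2AR/3)$ is positive and can be made as small as we like, so Lemmas 5.1 and 5.3 apply. From (10), the first two rows of $H$ are
$$
(c,0,0)+\tfrac{2A}3(-v,\ w-2v,\ 2w)\qquad\text{and}\qquad (0,c,0)+\tfrac{2A}3(-2v,\ w-v,\ 2w).
$$
With $c'=c+2Av/3$, equations (7) give
$$
\begin{gathered}
3(X_+^2-X_+^1)=2As+\tfrac{8A}3w\tau,\qquad 2(Z^1_+-Z^2_+)=2As-\tfrac{2A}3w\tau,\\
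X^1_++X^2_++2A(\xi^1+\xi^2)-2c'\tau=-\tfrac{4A}3w\tau .
\end{gathered}\tag{11}
$$
Hence $\sigma_0=w/3$, and the solution is determined outside the layer $\{|s|<w\tau/3\}$.

Put $F=W^1-W^2-c'\tau s$. The polynomial solution satisfies $\partial_\tau(W^1_+-W^2_+)=cs+v(X^2_+-X^1_+)$. Lemma 5.3 and (11) therefore give
$$
F=\pm\tfrac{4A}9\,vw\,\tau^2\qquad\text{on }\{\pm s\ge w\tau/3\}. \tag{12}
$$

We show that $F$ cannot change this much across the layer. In the rest of this case, $C_1$ denotes constants that depend only on $A$ and $L$. By (11) and the Lipschitz bound on $u$, throughout the layer
$$
|X^1-X^2|+|Z^1-Z^2|+\big|X^1+X^2+2A(\xi^1+\xi^2)-2c'\tau\big|\le C_1w\tau .
$$
Lemma 4.2 then gives $|\partial_3W^1|+|\partial_3W^2|\le C_1w\tau$ there. Adding the ask equations of agents 1 and 2 in (7), we get
$$
(\partial_1-\partial_2)F=X^1+X^2+2A(\xi^1+\xi^2)-2c'\tau+\theta_{13}\,\partial_3W^1+\theta_{23}\,\partial_3W^2 .
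$$
So $|(\partial_1-\partial_2)F|\le C_1w\tau$ in the layer, and $F$ changes by at most $C_1w^2\tau^2$ across it. Comparison with (12) yields $\frac89Aa\zeta\le C_1w$, which is false for small $w$.

*Case (iii).* Choose $\hat q$ near the origin. By (d) and Lemma 4.2, $\partial_3W^1\le C|s|$. Since $W$ is continuous, $W^1(1,0,0,\xi^3)$ is non-increasing in $\xi^3$.

On the slab $|\xi^1|,|\xi^2|<1$, equations (7) and (8) give $X^2=O(1)$ and $Z^1-Z^2=O(1)$. The bid equations of agents 1 and 3 then give
$$
Z^3=\beta\xi^3+O(1),\qquad \beta=\frac{2A(1+l)}{1+l+l_3}>0 .
$$
By (a) and (b), $W^1(1,0,0,\xi^3)=w\beta\xi^3+O(1)$. This tends to $+\infty$ with $\xi^3$, a contradiction. ∎

**Remark 5.4.** (1) Cases (i) and (iii) use arbitrarily small inventories, at which all trading rates are positive. Case (ii) uses a state at which the linear intensity gives agent 3 a negative selling rate, as the linear model of [10] permits.

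(2) Deviating only after time $t$ shows that $\mathcal R(0,q)\ge\mathcal R(t,Q_t)$. If the intensity is linear and $\alpha$ is globally Lipschitz in $q$, the flow $q\mapsto Q_t$ is onto. For $N\ge3$, no such profile is therefore a closed-loop Nash equilibrium from all initial inventories at once.

## 6. Appendix: Passage to the Limit

This section proves Proposition 4.1. Throughout, $\epsilon$ runs through the sequence in (6), and we pass to subsequences without relabelling.

Every deviation below changes one quote by at most $1$. For small $\epsilon$, all trajectories that start in $\mathbb B$ after time $T-\epsilon$ therefore have bounded speed and stay in the ball of radius $\rho+1$. By (4) and Gronwall's lemma, $U$ is Lipschitz on $[T-\epsilon,T]\times\mathbb B$, and $|\nabla U(t,\cdot)|\le C(T-t)$.

The flows are bi-Lipschitz and so preserve null sets. Thus the chain rule for $U$ holds at almost every time along almost every trajectory. In particular,
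$$
\partial_tU^i+f(\alpha)\cdot\nabla U^i+\Pi^i(q,\alpha)=0\quad\text{almost everywhere}. \tag{13}
$$
Suppose that a deviation of agent $i$ produces the profile $\alpha'$ and the trajectory $Q'$. For almost every initial point near $\hat q$, her gain is
$$
\int_{T-\epsilon}^T\mathcal G(t,Q'_t)\,dt,\qquad \mathcal G=\Pi^i(q,\alpha')-\Pi^i(q,\alpha)+[f(\alpha')-f(\alpha)]\cdot\nabla U^i. \tag{14}
$$

**Lemma 6.1.** *Under (6), $\int_{T-\epsilon}^T|\alpha(t,\hat q)-\hat\delta|^2dt\le C\epsilon^3$.*

*Proof.* Put $g_t=\partial_{x^i}\Pi^i(\hat q,\alpha(t,\hat q))$, which is bounded. Starting from $(T-\epsilon,\hat q)$, let agent $i$ add $\theta g_t$ to her ask, where $\theta>0$ is a small constant. Then $|Q'-\hat q|\le C\epsilon$ and $\sup|Q'-Q|\le C\theta\int|g_t|\,dt$. Since $\partial_{x^i}\Pi^i$ is locally Lipschitz, (4) shows that her gain is at least
$$
\int_{T-\epsilon}^T\big(\theta g_t^2-C\theta^2g_t^2-C\epsilon\theta|g_t|\big)dt .
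$$
For $\theta$ small and fixed, (6) gives $\int g_t^2\,dt\le C\epsilon^3$. The same holds for every agent and for the bids. By (5) and Lemma 3.1, $|\alpha(t,\hat q)-\hat\delta|$ is at most a constant times the largest absolute value of these $2N$ derivatives. ∎

*Proof of Proposition 4.1.* Define
$$
u_\epsilon(\tau,\xi)=\frac{\alpha(T-\epsilon\tau,\hat q+\epsilon\xi)-\hat\delta}\epsilon,\qquad
W^i_\epsilon(\tau,\xi)=\frac{U^i(T-\epsilon\tau,\hat q+\epsilon\xi)-\epsilon\tau\,\Pi^i(\hat q,\hat\delta)}{\epsilon^2}.
$$
Extend $u_\epsilon(\tau,\cdot)$ from the ball $|\xi|\le1/\epsilon$ by radial projection, so that it belongs to $\mathcal L$. Lemma 6.1 says that
$$
\int_0^1|u_\epsilon(\tau,0)|^2d\tau\le C. \tag{15}
$$
Let $\nu_\epsilon$ be the image of Lebesgue measure under $\tau\mapsto(\tau,u_\epsilon(\tau,\cdot))$. The sets $\{|u(0)|\le n\}$ are compact in $\mathcal L$, so these measures are tight by (15). Let $\nu$ be a weak limit. The condition in (d) defines a closed set, which in case (iii) carries every $\nu_\epsilon$. This proves (d).

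*Proof of (a) and (b).* We have $W_\epsilon(0,\cdot)=0$ and $|\nabla W_\epsilon|\le C\tau$. By (13),
$$
\partial_\tau W^i_\epsilon=f(\hat\delta+\epsilon u_\epsilon)\cdot\nabla W^i_\epsilon+\epsilon^{-1}\big[\Pi^i(\hat q+\epsilon\xi,\hat\delta+\epsilon u_\epsilon)-\Pi^i(\hat q,\hat\delta)\big].
$$
The right side is bounded by $C(1+|\xi|+|u_\epsilon(\tau,0)|)$. By (15), the functions $W_\epsilon$ are locally equicontinuous. They converge locally uniformly to a function $W$ that satisfies (a).

At $(\hat q,\hat\delta)$, the derivatives of $\Pi^i$ in her own quotes vanish. Its derivatives in $q^i$, $\bar x^i$ and $\bar z^i$ are then $c_i$, $v_i$ and $w_i$. The last term above therefore differs from $c_i\xi^i+v_i\tilde X^i_\epsilon+w_i\tilde Z^i_\epsilon$ by an error that tends to zero uniformly where $\xi$ and $u_\epsilon(\tau,0)$ are bounded. By (15), this error tends to zero in $L^1_{\rm loc}$, and $f(\hat\delta+\epsilon u_\epsilon)\to\hat f$ in $L^2_{\rm loc}$. Since (15) also gives uniform integrability, (b) follows.

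*Proof of (c).* Fix an agent $i$ and a compactly supported Lipschitz function $\chi$ on $\mathbb R^N$. Let $G(\xi,u,\nabla W^i)$ be the change in $\Phi^i$ when $X^i$ is replaced by $X^i+\chi(\xi)$. It is affine in $\nabla W^i$, with continuous coefficients that vanish off the support of $\chi$. Set
$$
\Gamma(\tau,u)=\int G\big(\xi,u(\xi),\nabla W^i(\tau,\xi)\big)\,d\xi,
$$
and define $\Gamma_\epsilon$ in the same way from $W_\epsilon$. Locally uniform convergence of uniformly Lipschitz functions implies weak-$*$ convergence of their gradients. Hence $\Gamma$ is continuous, and $\Gamma_\epsilon\to\Gamma$ uniformly on compact sets.

For $n\ge1$, consider the open and relatively compact set
$$
\mathcal O=\{(\tau,u):\ \Gamma(\tau,u)>1/n,\ |u(0)|<n\}.
$$
Let agent $i$ add $\epsilon\chi((q-\hat q)/\epsilon)$ to her ask at those times for which $(\tau,u_\epsilon(\tau,\cdot))\in\mathcal O$. This is a feedback strategy whose Lipschitz constant is bounded independently of $\epsilon$.

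For bounded $(\xi,X,Z)$, formula (5) and the definition of $f$ give
$$
\begin{aligned}
\partial_{x^i}\Pi^i&=-\epsilon\lambda_i\big[X^i+k_i(X^i-\tilde X^i)+2A\xi^i\big]+o(\epsilon),\\
f^j&=\hat f^j+\epsilon\big[\lambda_j(X^j-\tilde X^j)-\mu_j(Z^j-\tilde Z^j)\big]+o(\epsilon).
\end{aligned}
$$
Since $\nabla U^i=\epsilon\nabla W^i_\epsilon$, it follows that
$$
\mathcal G=\epsilon^2\big[G(\xi,u_\epsilon,\nabla W^i_\epsilon)+o(1)\big],
$$
uniformly on the support of $\chi$ at the selected times. Elsewhere $\mathcal G=0$.

Integrate (14) over initial points in a ball of radius $C\epsilon$ about $\hat q$. Take $C$ large enough that the image of this ball covers the support of the deviation at every time. The flow has Jacobian $1+O(\epsilon)$, so the integrated gain equals
$$
\epsilon^{N+3}\Big[\int_{\mathcal O}\Gamma_\epsilon\,d\nu_\epsilon+o(1)\Big]\ge\epsilon^{N+3}\Big[\frac{\nu_\epsilon(\mathcal O)}n-o(1)\Big].
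$$
By (6), it is at most $o(\epsilon^{N+3})$. Thus $\nu(\mathcal O)\le\liminf\nu_\epsilon(\mathcal O)=0$. Letting $n\to\infty$ shows that $\Gamma\le0$ holds $\nu$-almost everywhere.

Apply this to the countable family $\chi=r\min\{1,\,j\operatorname{dist}(\xi,B^c)\}$, where $r$ is rational, $j\in\mathbb N$, and $B$ is a ball with rational centre and radius. Let $j\to\infty$ and use Lebesgue's differentiation theorem. For $\nu$-almost every $(\tau,u)$ and almost every $\xi$, no rational change of $X^i$ increases $\Phi^i$. By continuity, no real change does.

The same argument applies to $Z^i$. Since $\Phi^i$ is the sum of a function of the asks and a function of the bids, (c) follows. ∎
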